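# Chains of cutting planes and the rank of integer programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let S be a finite system of real linear inequalities defining a nonempty polyhedron P in $\mathbb R^n$, bounded or not. A *chain* is a sequence of Chvátal–Gomory cuts, each obtained from S and the single preceding cut. We prove that three properties of an integral inequality $cx\le c_0$ are equivalent: it belongs to Chvátal's closure of S; it ends a chain; $cx$ is bounded above on P and the integer points violating the inequality keep a positive distance from P. After its first term, the chain needs at most $n^{n+o(n)}$ steps for each unit by which $\max_P cx$ exceeds $c_0$. For integer data its coefficients have polynomial size.

If P is bounded and has rank r, then its integer hull is defined by inequalities with chains of length $(r+1)^n n^{O(n)}$, while one of them needs r cuts in any derivation. Inconsistent systems of M parity constraints of bounded width have chain refutations, and hence tree-like refutations, of length $M^{O(\log M)}$.

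## 1. Cutting-plane proofs and their memory

Two classical results describe what cutting planes can prove.

**Theorem 1.1** (Chvátal [4]). *Let a finite system S of linear inequalities define a nonempty bounded polyhedron P. Every integral inequality that holds at the integer points of P can be derived from S by taking nonnegative combinations and rounding down right-hand sides.*

**Theorem 1.2** (Cook, Coullard and Turán [8]). *If a rational system in n variables has no integer solution, then $0\le -1$ can be derived from it with a number of cuts bounded in terms of n alone.*

Each theorem produces a list of inequalities in which a line may call on many earlier lines. Three questions arise.

*For which systems does the list exist?* Schrijver [15] extended Theorem 1.1 to all rational polyhedra. For unbounded irrational polyhedra it can fail; see Zhu [17] on the first closure of unbounded sets.

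*How much of the list must be remembered?* Cook [7] showed that polynomial workspace suffices in Theorem 1.2. For zero-one systems without solutions, Galesi, Pudlák and Thapen [13] showed that room for five inequalities suffices, with no restriction on the length of the proof.

*How long must the list be?* With present flatness estimates [14], the bound in Theorem 1.2 is $n^{n+o(n)}$. For a problem of rank k, Chvátal [4, Section 7] gave the bound $1+n+\dots+n^{k+1}$. The rank is $O(n^2)$ in the unit cube, by a recent theorem of Del Pia [10], but it is unbounded for general polygons.

We treat the three questions together. Theorem 3.1 replaces boundedness in Theorem 1.1 by a necessary and sufficient condition. It also shows that remembering *one* cut is enough, and that this is compatible with both the length $n^{n+o(n)}$ of Theorem 1.2 and the polynomial workspace of [7]. Section 4 applies the method to parity constraints. Section 5 shows that for polytopes of fixed dimension the length is polynomial, rather than exponential, in the rank of the polytope. The Appendix identifies the ideas taken from earlier proofs.

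## 2. Chains

Throughout, S is a finite system $Ax\le b$ with real coefficients, and its solution set $P\subseteq\mathbb R^n$ is nonempty. A function $f(x)=\beta-ax$ is *integral* if a and β are integral. We identify f with the inequality $f\ge0$. It is *valid* if it holds at all integer points of P. Its *gap* is
$$\delta(f)=\max\{0,\,-\inf_P f\}.$$

A *cut* from a system is an inequality $ax\le\beta$, with a integral, such that some nonnegative combination of the system reads $ax\le\beta'$ with $\lfloor\beta'\rfloor\le\beta$. As in [4], $e^1(S)$ is the set of cuts from S, and $e^{k+1}(S)$ is the set of cuts from $S\cup e^k(S)$. The union of these sets is the *closure* of S.

A *chain* of length T is a sequence $f_1,\dots,f_T$ of integral functions such that, with $f_0=0$, there are numbers $\lambda_t\ge0$ satisfying
$$\inf_P\,(f_t+1-\lambda_tf_{t-1})>0\qquad(t=1,\dots,T).\tag{2.1}$$
By Farkas' lemma, this says exactly that $f_t$ is a cut from $S\cup\{f_{t-1}\}$. Less memory would not do, since with $\lambda_t=0$ we never leave $e^1(S)$.

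We use two known results. The first is linear programming duality [16, Chapters 7 and 10].

**(D)** *Let $g,\ell_1,\dots,\ell_k$ be affine functions. If $P\cap\{\ell_1=\dots=\ell_k=0\}$ is nonempty and $g\ge\sigma$ on it, then $g+\sum\mu_i\ell_i\ge\sigma$ on P for some reals $\mu_i$. If this set is empty, then some combination $\sum\mu_i\ell_i$ is at least 1 on P. For rational data, the multipliers and the finite optimal values can be taken of polynomial size.*

The second is Khinchin's flatness theorem, with the estimate of Reis and Rothvoss [14].

**(F)** *There are positive integers $\omega_1\le\omega_2\le\cdots$, with $\omega_d=O(d\log^3(d+1))$, having the following property. Let $K\subseteq\mathbb R^d$ be a convex set without integer points that is compact or has an interior point. Then for some nonzero $a\in\mathbb Z^d$ the form $ax$ varies by at most $\omega_d$ on K.*

The usual statement concerns convex bodies. A compact set can be thickened. An unbounded set can be truncated, because only finitely many a are this flat on a fixed ball.

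Finally, put $\tau_0=1$ and $\tau_d=1+(\omega_d+1)\tau_{d-1}$. Then $\tau_n\le n^{n+o(n)}$.

## 3. The main theorem

**Theorem 3.1.** *For an integral function f, the following conditions are equivalent:*

(i) *f belongs to the closure of S;*

(ii) *f is the last term of a chain;*

(iii) *f is bounded below on P, and for some $\eta>0$ no integer point with $f<0$ lies within distance η of P.*

*If they hold, there is a chain for f of length at most $2\lfloor\delta(f)\rfloor\tau_n+1$. If A and b are integral, then every term of this chain can be given size polynomial in the size of A, b and f.*

If P is bounded, every valid f satisfies (iii). If P is rational, so does every valid f that is bounded below on P. Thus Theorem 1.1 and Schrijver's extension are special cases, and $f=-1$ gives Theorem 1.2.

The criterion also decides irrational cases. For the wedge $x_2\ge\sqrt2|x_1|+\frac13$, a nonconstant valid f increases along both boundary rays, so (iii) holds. For the line $x_2=\sqrt2x_1+\frac12$, the function $-1$ is valid but fails (iii).

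The proof lowers the constant term one unit at a time. Each such improvement is organized by a tree.

Consider a finite rooted tree in which every vertex v carries an integral function $g_v$ and has $m_v\ge0$ children. The children receive the *labels* $g_v,\,g_v-1,\dots,g_v-m_v+1$, in this order. The root has level 1 and an integral label of its own. For a vertex v of level k, write $\ell_1,\dots,\ell_k$ for the labels on the path from the root to v.

We call this an *enumeration tree with constant R*, where R is a positive integer, if for every v there are $\mu,\nu\in[-R,R]^k$ such that throughout P
$$g_v+1+\sum_{i=1}^k\mu_i\ell_i\ge\frac1R,\qquad m_v-g_v+\sum_{i=1}^k\nu_i\ell_i\ge\frac1R,\tag{3.1}$$
$$|\ell_i|\le R(\ell_1+R)\qquad(2\le i\le k).\tag{3.2}$$
Conditions (3.1) certify that $-1<g_v<m_v$ wherever the labels vanish on P. The children therefore exhaust the possible integer values of $g_v$.

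Our one stored cut will be a weighted sum of all labels on the current path. The difficulty is that adding a certificate (3.1) destroys the integrality of the weights. The next lemma restores it by adjusting the single number λ in (2.1).

**Lemma 3.2.** *Let $\ell_1,\dots,\ell_k$ satisfy (3.2). Let $w_1,\dots,w_k$ be positive with $w_i\ge2w_{i+1}$, and put $E=2\sum_{i=2}^kw_i/w_{i-1}$. Let $\lambda_0,\mu_1,\dots,\mu_k$ be reals such that $\lambda_0w_k+\mu_k$ is an integer. Then there are $\lambda\ge\lambda_0$ and integers $N_1',\dots,N_k'$ such that*
$$N_k'=\lambda_0w_k+\mu_k,\qquad |N_i'-\lambda w_i-\mu_i|\le ER\quad(1\le i\le k),$$
$$\sum N_i'\ell_i\ \ge\ \sum(\lambda w_i+\mu_i)\ell_i-ER^2\quad\text{on }P.$$

**Proof.** For $k=1$ take $\lambda=\lambda_0$. Otherwise start with $\lambda=\lambda_0$. For $i=k-1,\dots,2$ in turn, increase λ by less than $1/w_i$ so that $\lambda w_i+\mu_i$ becomes an integer, and call this integer $N_i'$. Finally increase λ by less than $1/w_1$ so that $\lambda w_1+\mu_1+ER$ becomes an integer $N_1'$.

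For $i\ge2$, the increases made after $N_i'$ was fixed total less than $2/w_{i-1}$. So the final errors $\varepsilon_i=\lambda w_i+\mu_i-N_i'$, $i\ge2$, are nonnegative and have sum at most E. By (3.2),
$$\sum_{i=1}^k(N_i'-\lambda w_i-\mu_i)\ell_i=ER\,\ell_1-\sum_{i=2}^k\varepsilon_i\ell_i\ \ge\ ER\,\ell_1-ER(\ell_1+R)=-ER^2.\qquad\square$$

**Lemma 3.3.** *Let an enumeration tree have constant R, root label $\ell_1$, τ vertices and d levels. Put $Q=100R^3$. Any chain ending with $\ell_1$ can be extended by $2\tau$ terms to a chain ending with $\ell_1-1$. Each intermediate term has the form (3.3) below, with $1\le N_i\le(2\tau Q^d)^d$.*

**Proof.** Put $\rho_i=\tau Q^{d+1-i}$ for $1\le i\le d$, so that $\rho_i\ge100\tau R$. Traverse the tree depth first, entering and leaving each vertex once. We append one term to the chain at each of these $2\tau$ moves.

When we are at a vertex v of level k and have finished j of its children, the last term will be
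$$N_1\ell_1+\dots+N_k\ell_k+(g_v-j)\tag{3.3}$$
with positive integers $N_i$. Setting $N_{k+1}=1$, we also maintain that after t moves
$$\left|\ln\frac{N_i}{\rho_iN_{i+1}}\right|\le\frac t{4\tau}\le\frac12\qquad(1\le i\le k).\tag{3.4}$$
This gives the stated bound on the $N_i$.

Say that $x$ is *close* to $y>0$ if $|x/y-1|\le1/(49\tau)$. Replacing two numbers by close ones changes the logarithm of their ratio by at most $1/(24\tau)$.

Each move enters or leaves a vertex v, say of level k. Let h be the last term before the move. We shall apply Lemma 3.2 with numbers satisfying $w_i/w_{i+1}\ge\rho_i/2$, so that
$$E\le4\sum_{i<k}\frac1{\rho_i}\le\frac4{(Q-1)\rho_k}\le\frac1{20R^3\rho_k}.\tag{3.5}$$

*Case 1. We enter v.* Then $h=\sum_{i\le k}N_i\ell_i$ with $N_k=1$. Apply Lemma 3.2 with $w_i=N_i$, with μ from (3.1), and with $\lambda_0=\rho_k-\mu_k$. Append
$$h'=\sum_{i\le k}N_i'\ell_i+g_v.$$
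On P we have
$$h'+1-\lambda h\ \ge\ g_v+1+\sum\mu_i\ell_i-ER^2\ \ge\ \frac1R-ER^2>0,$$
so (2.1) holds.

Moreover $\lambda\ge99\tau R$ and $|N_i'-\lambda N_i|\le R+ER\le2R$. Hence $N_i'$ is close to $\lambda N_i$, and (3.4) persists for $i<k$. It holds for $i=k$ because $N_k'=\rho_k$.

*Case 2. We leave v.* Then $h=\sum_{i\le k}N_i\ell_i+g_v-m_v$. Put $w_i=N_i+\nu_i$, with ν from (3.1). By (3.4) we have $N_i\ge N_k\ge60\tau R$, so $w_i$ is close to $N_i$. Consequently $w_i/w_{i+1}\ge\rho_i/2$ and $w_k\le2\rho_k$.

Apply Lemma 3.2 with $\mu=0$ and $\lambda_0=1/w_k$, so that $N_k'=1$. Append
$$h'=\sum_{i\le k}N_i'\ell_i-1=\sum_{i<k}N_i'\ell_i+(\ell_k-1).$$
This has the form (3.3) at the parent of v, and it equals $\ell_1-1$ if v is the root. By (3.1) and (3.5), on P we have
$$h'+1-\lambda h\ \ge\ \lambda\Big(m_v-g_v+\sum\nu_i\ell_i\Big)-ER^2\ \ge\ \frac1{2R\rho_k}-\frac1{20R\rho_k}>0.$$

Finally, $\lambda w_i\ge1$ and $|N_i'-\lambda w_i|\le ER$, so $N_i'$ is close to $\lambda w_i$. The logarithms in (3.4) with $i<k$ therefore change by at most $1/(12\tau)$ in all, and (3.4) persists. □

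**Lemma 3.4.** *Let f satisfy (iii). Then there is an enumeration tree with root label $f+1$, at most $\tau_n$ vertices and at most $n+1$ levels. If A and b are integral, then R and all the $g_v$ can be given size polynomial in the size of A, b and f.*

**Proof.** We build the tree from the root. For a vertex v put $L_v=\{\ell_1=\dots=\ell_k=0\}$ and $P_v=P\cap L_v$. If the root has $P_v=\emptyset$, take $g_v=-1$ and $m_v=0$; then (3.1) follows from (D). Otherwise every $P_v$ in the construction will be nonempty.

Let V be the linear space parallel to $L_v$. We choose $a\in\mathbb Z^n$ as follows.

If $L_v$ has no integer point, there is an integral a such that $ax$ is a nonintegral constant on $L_v$ [16, Corollary 4.1a].

If $L_v$ has an integer point, let K consist of the points of $L_v$ within distance η of $P_v$. Since $f=-1$ on $L_v$, the set K has no integer point. In particular $\dim L_v\ge1$. Apply (F) in the lattice $L_v\cap\mathbb Z^n$. It gives a nonzero integer-valued form on $V\cap\mathbb Z^n$ that varies by at most $\omega_{\dim L_v}$ on K. Extend this form to a vector $a\in\mathbb Z^n$.

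In both cases the orthogonal projection of a on V has length at most $\omega_n/(2\eta)$: in the first it is zero, and in the second K contains a ball of $L_v$ of radius η. The remaining component of a is a combination of the linear parts $a_1,\dots,a_k$ of the labels. Subtracting integer multiples of the $a_i$ changes $ax$ on $L_v$ only by an integer constant. We may therefore assume
$$\|a\|\le\frac{\omega_n}{2\eta}+\|a_1\|+\dots+\|a_k\|.\tag{3.6}$$

Let $[\alpha,\beta]$ be the range of $ax$ on $P_v$. Put $g_v=\lfloor\beta\rfloor-ax$, and let $m_v$ be the number of integers in $[\alpha,\beta]$. Then $-1<g_v<m_v$ on $P_v$, and (D) gives (3.1) for all large R.

A vertex with $\dim L_v=d$ has at most $\omega_d+1$ children, each of dimension $d-1$. This gives the bounds on the numbers of vertices and levels.

We turn to (3.2). Write $P_*=P\cap\{\ell_1=0\}$. A function bounded on $P_v$ is constant along the recession directions of $P_v$. By induction on the level, every $P_v$ thus has the same recession cone as $P_*$, and every $g_v$ is bounded on $P_*$. By (D), each of $\pm\ell_i$ is at most some $p+q\ell_1$ on P. Since $\ell_1\ge-\delta(f)$ on P, we obtain (3.2) as soon as $R\ge|p|+|q|+2\delta(f)+1$ for all these pairs $p,q$.

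Now let A and b be integral. An integer point outside P violates some row by at least 1, so we may take $1/\eta=1+\max_i\|A_i\|$. By (3.6), the sum $\|a_1\|+\dots+\|a_k\|$ at most doubles from one level to the next, apart from the additive term $\omega_n/(2\eta)$. So all linear parts have polynomial size.

The constant term of $g_v$ is at most $1+\max_{P_*}|ax|$ in absolute value, so it too has polynomial size. All the linear programs used above therefore have polynomial size, and by (D) so does a suitable R. □

**Proof of Theorem 3.1.** Condition (ii) implies (i), since $f_t\in e^t(S)$.

Assume (i), and fix a finite derivation of f. Its left-hand sides are nonnegative combinations of the rows of A, so f is bounded below on P. Increase every $b_i$ by $\varepsilon>0$. If ε is small, none of the finitely many rounded values in the derivation changes. Hence f is nonnegative at all integer solutions of the relaxed system. The relaxed system holds at all points within some fixed positive distance of P, which gives (iii).

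Assume (iii), and put $m=\lfloor\delta(f)\rfloor$. The function $f+m$ is a chain of length one. Each of $f+m-1,\dots,f+1,f$ satisfies (iii). By Lemmas 3.3 and 3.4, each is reached from its predecessor in at most $2\tau_n$ steps. For integer data, the weights $N_i$ have $O(n\log\tau_n+n^2\log(2R))$ bits, so all terms have polynomial size. □

The linear dependence on the gap cannot be avoided, whatever the memory. In Bondy's planar example [4, Section 7], the rank is at least the gap; this follows from Lemma 5.2 below.

## 4. The Boolean case: parity constraints

In propositional proof complexity, a cutting-plane inference either combines two inequalities or divides one with rounding. A link of a chain is carried out by adding multiples of the original inequalities, one at a time, to a running sum, and then dividing. Only three inequalities are present at once, against five in [13]. Moreover, no derived inequality is used twice, so the proof is *tree-like*.

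Consider $M\ge2$ congruences
$$e_i(x)=\sum_{j\in J_i}x_j-b_i\equiv0\pmod2,\qquad 1\le|J_i|\le\Delta,\quad b_i\in\{0,1\}.$$
Let S consist of the bounds $0\le x_j\le1$ and the inequalities
$$\sum_{j\in J_i}|x_j-z_j|\ge1,\tag{4.1}$$
one for each i and each $z\in\{0,1\}^{J_i}$ violating the i-th congruence. Here $|x_j-z_j|$ stands for $x_j$ or $1-x_j$. Tseitin's formulas are systems of this kind. If S has no real solution, one cut refutes it, so we continue to assume $P\neq\emptyset$.

Dadush and Tiwari [9] found cutting-plane refutations of quasi-polynomial length for Tseitin's formulas, and Fleming et al. [12] did so for general linear systems. Those refutations reuse cuts. We know of no earlier tree-like ones of such length.

**Theorem 4.1.** *If the congruences are inconsistent, then S has a chain ending with $-1$ of length $2^\Delta(M\Delta)^{O(\log M)}$. Its coefficients have $O((\Delta+\log M)^2\log(M\Delta))$ bits.*

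**Proof.** We use the bisection strategy of [2, 12]. Write $e(U)=\sum_{i\in U}e_i$. By linear algebra modulo 2, there is a set $U_0$ with $e(U_0)=2\varphi+1$ for an integral function φ. On the cube, φ and all the $e(U)$ lie between $-D$ and D, where $D=M\Delta$.

Suppose an integral function ψ lies between integers α and β on the cube. To *branch on* ψ at v means to put $g_v=\psi-\alpha$ and $m_v=\beta-\alpha+1$. Then (3.1) holds with $\mu=\nu=0$.

Give the root the label 0 and branch on φ. Below the root we maintain a set U and an odd integer κ such that $e(U)-\kappa$ is a combination of the labels, with coefficients at most 2 in absolute value. Initially $U=U_0$.

While $|U|>1$, split U into two nearly equal parts $U_1,U_2$ and branch on $e(U_1)$. At the child labelled $e(U_1)-j$, continue with $(U_1,j)$ if j is odd, and with $(U_2,\kappa-j)$ if j is even.

When $U=\{i\}$, branch on each variable of $J_i$ in turn. This produces labels $x_j-z_j$ for $j\in J_i$. The resulting vertex is a leaf, with $g_v=-1$ and $m_v=0$. To satisfy (3.1) there, we need a combination of the labels that is at least 1 on P. If z violates the congruence, (4.1) is such a combination. Otherwise
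$$(e_i-\kappa)-\sum_{j\in J_i}(x_j-z_j)=e_i(z)-\kappa$$
is an odd constant, and we take this combination or its negative.

Thus we have an enumeration tree with $R=2D$. It has at most $\lceil\log_2M\rceil+\Delta+2$ levels and at most $2^{\Delta+1}(2D+1)^{\lceil\log_2M\rceil+1}$ vertices. Lemma 3.3 completes the proof. □

## 5. Rank and length

In this section P is bounded. Let $P_I$ be the convex hull of its integer points. Let $P^{(k)}$ be the solution set of $S\cup e^k(S)$, with $P^{(0)}=P$. The *rank* of P is the least r with $P^{(r)}=P_I$.

Any integral description of $P_I$ contains an inequality that needs at least r cuts, whatever the memory. So cuts of this kind cannot give proofs of polynomial size in fixed dimension, as the stronger split cuts do [3]. We show that the rank is the only obstacle.

**Theorem 5.1.** *Let P be bounded and have rank r. Put $G=3n\omega_n\,(n(r+1))^n$.*

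(a) *$P_I$ is defined by finitely many integral inequalities of gap at most G. Each has a chain of length at most $2G\tau_n+1\le(r+1)^nn^{O(n)}$.*

(b) *Suppose $P_I$ is full-dimensional. Let $f\in e^k(S)$ be an integral function that defines a facet of $P_I$ and whose linear part is primitive. Then f has a chain of length at most $2(n(k+1))^n\tau_n+1$.*

(c) *Suppose A and b are integral. Let f be a valid integral function, and let $H\ge1$ bound the absolute values of the entries of A and of the linear part of f. Then f has a chain of length at most*
$$(2nG\tau_n+1)\,\big(n\log_2(n^2(G+1)H)+2\big).$$

Parts (a) and (c) refer to the rank of the polytope, and only (b) refers to the rank of the individual inequality. These bounds improve on $1+n+\dots+n^{r+1}$ when r is large compared with n.

We need three lemmas. The first is a form of an argument of Chvátal, Cook and Hartmann [5].

**Lemma 5.2.** *If $y\in P_I$, $v\in\mathbb Z^n$, $y+tv\in P$ and $t\ge k$, then $y+(t-k)v\in P^{(k)}$.*

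**Proof.** We use induction on k. Let $q=y+(t-k+1)v\in P^{(k-1)}$. The point $q-v$ lies in P by convexity. Let $ax\le\beta$ belong to $e^k(S)$. If $av\le0$, then $a(q-v)\le ay\le\beta$. If $av\ge1$, then $a(q-v)\le aq-1<\lfloor aq\rfloor\le\beta$. □

**Lemma 5.3.** *Let F be a face of $P_I$ that contains the origin and spans a subspace V of dimension $d<n$. Let π be a linear map with kernel V that takes $\mathbb Z^n$ onto $\mathbb Z^{n-d}$. Let $k\ge0$ and $B=n(k+1)$. If w is integral and $B^nw\in\pi(P)$, then $\pi(P^{(k)})$ contains a positive multiple of w.*

**Proof.** Choose integer points $z_1,\dots,z_d$ of F that form a basis of V. Choose $u\in\mathbb Z^n$ with $\pi(u)=w$, and $p\in P$ with $\pi(p)=B^nw$. Then $p/B^n=u+\sum\theta_iz_i$ for some reals $\theta_i$.

By Dirichlet's approximation theorem, there are integers q and $\beta_i$ with $1\le q\le B^d$ such that $\varepsilon_i=\beta_i-q\theta_i$ satisfies $|\varepsilon_i|\le1/B$ for all i. Consider the integer vector
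$$v=qu+\sum\beta_iz_i=\frac q{B^n}\,p+\sum\varepsilon_iz_i,$$
and the point $y=(k+1)\sum_{\varepsilon_i<0}|\varepsilon_i|z_i$.

Both y and $y+(k+1)v$ are combinations of at most n of the points $p,z_1,\dots,z_d$, with coefficients in $[0,1/n]$. The point p does not occur in y. Since $0\in F$, we get $y\in F$ and $y+(k+1)v\in P$. By Lemma 5.2, $y+v\in P^{(k)}$, and $\pi(y+v)=qw$. □

**Lemma 5.4.** *Let $K\subseteq\mathbb R^s$ be a polytope containing the origin, and let $u\ne0$. Suppose every integer point of K is a nonnegative multiple of $-u$. Then some $a\in\mathbb Z^s$ satisfies $au>0$ and $ax\le3s\omega_s$ on K.*

**Proof.** For $s=1$, let a be the sign of u. Now let $s\ge2$. Take a nonzero linear form h with $h(u)=0$ and $\max_Kh\ge-\min_Kh$, and let p maximize h on K.

If $h(p)>0$, then h is positive on the subset $(2p+K)/3$ of K, so this subset has no integer point. If $h(p)=0$, then K has measure zero, so some translate of K has no integer point. In either case (F) gives a nonzero integral $a_1$ with $|a_1x|\le3\omega_s$ on K.

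If $a_1u\ne0$, take $a=\pm a_1$. Otherwise apply the induction hypothesis in the lattice hyperplane $a_1x=0$, and extend the resulting form to $a'\in\mathbb Z^s$. By (D), there is a real μ with $(a'+\mu a_1)x\le3(s-1)\omega_s$ on K. Then $a=a'+\lfloor\mu\rfloor a_1$ has the required properties. □

**Proof of Theorem 5.1.** If $P_I=\emptyset$, it is defined by the function $-1$, which has gap 1. From $-1$, any integral f follows in one step with a large λ. So assume $P_I\ne\emptyset$.

(a) Let F be a facet of $P_I$ relative to its affine hull, or $P_I$ itself if $P_I$ is not full-dimensional. Move an integer point of F to the origin, and take π as in Lemma 5.3, with $k=r$. Put $K=\pi(P)/B^n$.

Choose $u\ne0$ such that $\pi(P_I)$ lies on the ray generated by $-u$. If F is a facet, the direction of u is determined. If $F=P_I$, then u is arbitrary. By Lemma 5.3, all integer points of K lie on this ray. Lemma 5.4 now gives a valid integral function $-a\pi(x)$ that vanishes on F, has gap at most G, and is negative where $\pi(x)$ is a positive multiple of u.

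If $F=P_I$, compactness of the unit sphere shows that finitely many of these functions define the affine hull of $P_I$. If F is a facet, the function defines that facet within the affine hull. This proves the first assertion, and Theorem 3.1 gives the second.

(b) Move an integer point of the facet to the origin, and apply Lemma 5.3 with $\pi=-f$ and $w=1$. Since $f\ge0$ on $P^{(k)}$, we get $\delta(f)<(n(k+1))^n$. Now apply Theorem 3.1.

(c) We first reduce the coefficients in (a). Let g be one of the functions found there. By duality,
$$g=\min_Pg+\sum y_i(b_i-A_ix),$$
where $y\ge0$ has at most n nonzero entries.

If $y_i\ge G+1$, subtract $b_i-A_ix$ from g. The gap remains at most G. The result is still valid: at an integer point of P, either the i-th row is tight and the value is unchanged, or the new value is at least $-G+(y_i-1)\ge0$. Repeat this as long as possible, and add the rows of S to the description. Then $P_I$ is defined by valid integral functions of gap at most G whose linear parts have entries at most $n(G+1)H$ in absolute value.

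By duality again, $f=y_0+\sum_jy_jg_j$, where all $y_j\ge0$ and the $g_j$ are at most n of these functions, with independent linear parts. Cramer's rule gives $y_j\le(n^2(G+1)H)^n$ for $j\ge1$. Put
$$h_s=\sum_j\lfloor y_j/2^s\rfloor g_j.$$
These functions are valid and integral, and $h_s=0$ for some $s\le n\log_2(n^2(G+1)H)+1$.

The differences $h_{s-1}-2h_s$ and $f-h_0$ are at least $-nG$ on P. So $h_{s-1}+nG$ follows from $h_s$ in one step, with $\lambda=2$. By Lemmas 3.3 and 3.4, at most $2nG\tau_n$ further steps lead to $h_{s-1}$. The passage from $h_0$ to f is the same, with $\lambda=1$. □

**Example 5.5.** *The dependence on H in (c) cannot be dropped.* The square $P=[-\frac12,\frac12]^2$ has rank one. Let $f=cx$, where the entries of c are consecutive Fibonacci numbers. Use the $\ell_1$-norm, and put $H=\|c\|$. The partial quotients of $c_2/c_1$ are bounded, so there is an absolute constant $\kappa>0$ with $|\det(c,a)|\,\|a\|\ge\kappa H$ for all integral a not parallel to c.

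Consider a chain $f_t=\beta_t+a_tx$ of length T ending with f. Validity gives $\beta_t\ge0$, and (2.1) reads
$$\tfrac12\|a_t-\lambda_ta_{t-1}\|<1+\beta_t-\lambda_t\beta_{t-1}.$$
Put $\Lambda_t=\lambda_{t+1}\cdots\lambda_T$ and $E_s=2\sum_{t>s}\Lambda_t$. Multiplying by $\Lambda_t$ and summing over $t>s$ gives $\|c-\Lambda_sa_s\|\le E_s$. In particular $E_0\ge H$, while $E_{T-1}=2$.

Suppose $s<T$ and $E_s\le H/2$. Then $a_s\ne0$ and $\Lambda_s\|a_s\|\le2H$. If $a_s$ is parallel to c, then $\Lambda_s\le2$. Otherwise $\kappa H\le E_s\|a_s\|^2\le4E_sH^2/\Lambda_s^2$. In both cases $E_{s-1}=E_s+2\Lambda_s=O(\sqrt{E_sH})$. Hence $T\ge\log_2\log H-O(1)$.

## Appendix. Relations to earlier proofs

Lowering the constant term one unit at a time is the scheme of Chvátal's original proof [4]. Sums of branching functions with rapidly decreasing weights also occur there, and in [9, 13].

Cook, Coullard and Turán [8] turned flat directions into cutting-plane proofs. Dadush and Tiwari [9] formulated their method for general enumeration trees, with essentially the same count of two cuts per vertex as in Lemma 3.3. These constructions keep earlier cuts available while a subtree is processed. The new step here is Lemma 3.2, together with the invariant (3.4), which lets one cut stand for the whole path.

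For rational data, the bare existence of a chain has a shorter proof. If h is integral, then rounding $(qh+g)/q$ gives h plus the rounding of $g/q$. So an ordinary derivation can be unfolded into a tree and evaluated in one running sum. However, a cut used with integer multiplier N is then derived N times, and this does not give the bounds above.

Long segments in integer directions were used to bound the rank from below in [5, 6]. The case of a lower-dimensional integer hull is studied in [1]. The halving of multipliers in Theorem 5.1(c) is modelled on the scaling argument of Eisenbrand and Schulz [11].
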